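# SURE SCREENING WITHOUT MARGINAL SIGNALS IN SPARSE HIGH-DIMENSIONAL NONLINEAR REGRESSION MODELS: THE SHARP SIGNAL EXPONENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider sparse additive regression in which each component is a known nonlinear function of one covariate and an unknown finite-dimensional parameter. The available sure screening theory for this model assumes that every important covariate has a marginal effect and that the marginal fits are locally convex. We replace these assumptions by a lower sparse eigenvalue condition and determine how weak the signals can be. With $\nu$ important covariates, a coefficient vector of bounded length, and functions of smoothness $a\ge1$, the critical signal is $\sqrt{(\log p)/n}+(\nu/n)^{a+1/2}$, up to a factor $n^{o(1)}$. Above this level, a polynomial-time procedure selects exactly the important covariates. Below it, sure screening is impossible. The second term is caused by the nonlinear parameters, and it is smaller by the factor $\sqrt{\nu/n}$ than the level reached by basis expansions.

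*Key words and phrases:* Minimax lower bound, nonlinear regressions, sigmoid function, sure screening, variable selection.

## 1. Introduction

Regression problems with far more covariates than observations are common in genomics, and their analysis usually begins by discarding most of the covariates. Fan and Lv (2008) called such a reduction sure screening if it keeps all important covariates with probability tending to one, and proved this property for marginal correlation ranking. Fan and Song (2010) and Fan, Feng, and Song (2011) obtained versions for generalized linear and nonparametric additive models.

Motivated by gene regulation, Wu, Xue, Wu, and Wu (2014) studied

$$Y=\beta_0+\sum_{j=1}^p\beta_jf_j(X_j,\alpha_j)+\epsilon,\tag{1.1}$$

where the $f_j$ are known functions, such as sigmoids, and the $\beta_j$ and $\alpha_j$ are unknown. The target is $\mathcal M_*=\{j\ge1:\beta_j\ne0\}$, and the data are $n$ i.i.d. copies of $(X,Y)$. Their Theorems 3–6 show that nonlinear independence screening (NLIS) retains $\mathcal M_*$ within a set of size $O(n^{2\kappa}\lambda_{\max})$, where $\lambda_{\max}$ is the largest eigenvalue of a covariance matrix of the components. The important covariates must have *marginal* coefficients of order at least $n^{-\kappa}$, and the marginal fits must be locally convex with nonsingular information. For Gaussian errors, the permitted dimension is $\log p=o(n^{(1-2\kappa)/2})$. They also propose an iterative algorithm, but do not analyze it.

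Marginal effects can vanish when covariates are dependent. Guarantees that avoid them can be obtained by treating (1.1) as a nonparametric additive model; see Huang, Horowitz, and Wei (2010), Wahl (2014), and Zhong, Duan, and Zhu (2020). The closest to our setting is Wahl (2014), who analyzes a search over all subsets under a sparse eigenvalue condition. Suppose there are $\nu$ components of smoothness $a$ and that $\sum_{j\ge1}\beta_j^2$ is bounded. An expansion in $m$ basis functions per covariate leaves an error of order $m^{-a}$, and least squares needs $\nu m\le n$. Keeping this error below the weakest signal, as in condition (2.7) of that paper, requires a signal of order at least $(\nu/n)^a$.

We show that in model (1.1) the correct level is

$$\sqrt{\frac{\log p}{n}}+\Big(\frac\nu n\Big)^{a+1/2}.\tag{1.2}$$

Theorem 1 gives exact selection above (1.2), using convex programs only. Theorem 2 shows that, for $a\ge1$, neither exponent can be improved, even for screening. If the signal is polynomially smaller than the second term and $p\ge n$ grows polynomially, no rule does better in the worst case than choosing covariates at random. To our knowledge, neither the attainability nor the necessity of this term has been established before.

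Several of our tools are borrowed. Reducing the penalty on covariates already found is the idea of multi-stage convex relaxation (Zhang (2013)). Our last step adapts the weights of Javanmard and Montanari (2014); Gregory, Mammen, and Wahl (2021) debias additive models under sparsity assumptions on the design. We use Maurey's sampling argument (Pisier (1981)) twice, once in the manner of the transfer principle of Oliveira (2016). A gain of $1/2$ in an exponent is familiar from the entropy of convex hulls of parametric families (Siegel and Xu (2024)). The lower bound is inspired by the difficulty of dense linear regression with unknown design covariance, studied by Verzelen and Gassiat (2018), Kong and Valiant (2018), and Lu (2026). Those results do not apply here, since (1.1) has only $O(\nu)=o(n)$ active regression parameters.

Section 2 presents the procedure and its selection property, Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in the Appendix.

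## 2. Iterative Screening for Nonlinear Additive Models

### 2.1. Method

Fix $0<\kappa<1/2$, $0\le\gamma\le2\kappa$, and $a\ge0$. Write $\rho=n^{-\kappa}$ for the signal level, $\nu=n^\gamma$ for the sparsity level, and $L=\log n$. Let $X_j\in[0,1]$ and $\alpha_j\in\mathcal H_j$, a known bounded subset of $R^d$. Set

$$T=\lceil L\rceil,\qquad D=\lceil\nu L\rceil,\qquad m=\lfloor n/(\nu L^7)\rfloor,\qquad\lambda=\rho/L.$$

Take a $1/n$-net $\{\alpha_{ju}\}\subset\mathcal H_j$ with $O(n^d)$ points, and put $\psi_{ju}=f_j(X_j,\alpha_{ju})$. Let $\mathcal V$ be the space of piecewise polynomials of degree at most $\lfloor a\rfloor$ on $m$ equal subintervals of $[0,1]$. Given a working set $A$ of covariates, consider representations

$$h=\mu+\sum_{j=1}^ph_j,\qquad h_j=v_j(X_j)+\sum_uc_{ju}\psi_{ju},\tag{2.1}$$

with $\mu\in R$, $v_j\in\mathcal V$ for $j\in A$, and $v_j=0$ otherwise. Only the $c_{ju}$ are penalized:

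$$\mathrm{pen}_A(c)=\sum_j\lambda_j\|c_j\|_1,\qquad\lambda_j=\begin{cases}\lambda/\sqrt\nu,&j\in A,\\ \lambda,&j\notin A.\end{cases}$$

Split the sample into $T+1$ folds of size $n_1=\lfloor n/(T+1)\rfloor$. We write $\mathrm P_n$, $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$, and $\mathrm{cov}_n$ for the empirical mean, inner product, norm, and covariance on the fold in use. Start with $A=\emptyset$.

1. On each of the first $T$ folds in turn, minimize $\|Y-h\|_n^2+\mathrm{pen}_A(c)$ over (2.1). Add to $A$ the $D$ covariates outside $A$ with the largest $\|\hat c_j\|_1$, or all of them if fewer remain.

2. On the last fold, for each $(j,u)$, let $w_{ju}\in R^{n_1}$ minimize $\|w\|_n$ subject to
$$|\langle w,h\rangle_n-\mathrm{cov}_n(\psi_{ju},h_j)|\le\mathrm{pen}_A(c)\quad\text{for all representations (2.1)}.\tag{2.2}$$
Put $w_{ju}=0$ if there is no such vector.

3. Select $\hat{\mathcal M}=\{j:\max_u|\langle w_{ju},Y\rangle_n|\ge\rho/\sqrt L\}$.

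Constraint (2.2) amounts to one linear equation for each unpenalized basis function and two linear inequalities for each coefficient in $c$. Thus, for fixed $d$, the procedure consists of polynomially many convex quadratic programs of size polynomial in $n$ and $p$.

The spaces $\mathcal V$ absorb the components in $A$ up to remainders of size $m^{-a}$. These remainders lie in a known parametric family, so the weights can be made nearly orthogonal to all of them at once. This is the source of the extra factor $\sqrt{\nu/n}$.

### 2.2. Asymptotic properties

Our assumptions involve a fixed constant $K\ge1$. We write $\|\cdot\|_{C^a}$ for the Hölder norm of order $a$, taken to be the supremum norm when $a=0$.

(C1) $\mathcal H_j\subset[-K,K]^d$ and, for all $j$ and $\alpha,\alpha'\in\mathcal H_j$,
$$\|f_j(\cdot,\alpha)\|_{C^a}\le K,\quad\|f_j(\cdot,\alpha)-f_j(\cdot,\alpha')\|_\infty\le K\|\alpha-\alpha'\|,\quad\mathrm{var}\,f_j(X_j,\alpha)\ge1/K.$$

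(C2) $|I|/K\le P(X_j\in I)\le K|I|$ for all $j$ and all intervals $I\subset[0,1]$ of length $|I|\ge\nu/n$.

(C3) For $|B|\le n^{2\kappa}L^3$ and all square integrable $h_j$,
$$\sum_{j\in B}\mathrm{var}\,h_j(X_j)\le K\,\mathrm{var}\sum_{j\in B}h_j(X_j).$$

(C4) $\mathrm E(\epsilon\mid X)=0$ and $\mathrm E\{\exp(|\epsilon|/K)\mid X\}\le2$.

(C5) $\sum_{j\ge1}\beta_j^2\le K$, $\ \min_{j\in\mathcal M_*}|\beta_j|\ge\rho$, and $|\mathcal M_*|\le K\nu$.

Apart from smoothness in $x$, Condition (C1) corresponds to (A1), (A3), and (B1) of Wu et al. (2014). Condition (C2) is weaker than their density condition (A4). Condition (C3) is a lower sparse eigenvalue bound, as in (2.5) of Wahl (2014), and it makes $\mathcal M_*$ identifiable. No upper eigenvalue bound is imposed. The first part of (C5) takes the place of their bounded-signal condition (B7). When $\gamma=2\kappa$, the last part of (C5) follows from the first two.

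Let $\mathcal P_n$ be the set of models (1.1) that satisfy (C1)–(C5) with the given functions $f_j$.

**Theorem 1.** *Suppose that*

$$\kappa<(1-\gamma)\Big(a+\frac12\Big)\qquad\text{and}\qquad\log p\le\frac{n^{1-2\kappa}}{(\log n)^7}.\tag{2.3}$$

*Then, for all $n\ge n_0(K,a,d,\kappa,\gamma)$,*

$$\inf_{P\in\mathcal P_n}P(\hat{\mathcal M}=\mathcal M_*)\ge1-\frac1n.$$

**Remark 1.** Under (C2), the sigmoid $[1+\exp\{-\alpha_1(x-\alpha_2)\}]^{-1}$, with parameters in a compact subset of $(0,\infty)\times R$, satisfies (C1) for every $a$. Theorem 1 then covers every $\kappa<1/2$, with no separate sparsity assumption.

**Remark 2.** In comparison with NLIS, there are no false positives, and no marginal signal, local convexity, or identifiability of $\alpha_j$ is needed. For Gaussian errors, the exponent in the bound on $\log p$ is doubled. The assumptions are not nested: NLIS needs neither (C3) nor the first part of (2.3), and for bounded responses it avoids our logarithmic factor. The union of the two selected sets has the sure screening property under either set of assumptions.

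## 3. Limits of Screening for High Dimensional Nonlinear Regressions

For an integer $d_n$, define the best guaranteed probability of sure screening by

$$\mathcal S_n(d_n)=\sup_{\tilde{\mathcal M}}\inf_{P\in\mathcal P_n}P\big(\mathcal M_*\subset\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le d_n\big).$$

The supremum is over all rules, whatever their computational cost.

**Theorem 2.** *Let $K$ be a sufficiently large constant.*

(i) *Suppose $a\ge1$, $\kappa>(1-\gamma)(a+1/2)$, and $p\ge n$. There is a function $f\in C^a([0,1]^2)$, not depending on $n$, such that with $f_j=f$ and $\mathcal H_j=[0,1]$,*
$$\mathcal S_n(d_n)\le\frac{d_n}{\min\{p,\exp(n^{1/2-\kappa})\}}+o(1).$$

(ii) *If $\log p\ge n^{1-2\kappa}$ and $f_j(x,\alpha)=x$, then $\mathcal S_n(d_n)\le(d_np^{-3/4})^{1/2}$.*

*Both bounds remain true if the error is known to be standard normal and independent of $X$.*

Part (ii) is the usual obstruction for linear models and is included for completeness. The two theorems together give the boundary.

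**Corollary 1.** *Let $a\ge1$, let $K$ be large, and let $\log p\asymp n^\xi$ with $0<\xi<1$. If*

$$\kappa<\min\Big\{\frac{1-\xi}2,\ (1-\gamma)\Big(a+\frac12\Big)\Big\},$$

*then $\mathcal M_*$ can be recovered with probability tending to one, for all functions satisfying* (C1). *If the reverse strict inequality holds, there are such functions for which $\mathcal S_n(n^C)\to0$ for every fixed $C$.*

**Remark 3.** Without a separate sparsity assumption, $\gamma=2\kappa$ and the second restriction reads

$$\kappa<\frac{2a+1}{4a+4}.$$

For twice differentiable functions the critical exponent is $5/12$, whereas the level $(\nu/n)^a$ gives $2/5$. Under the marginal signal assumption, Wu et al. (2014) cover all $\kappa<1/2$. Theorem 2 shows that, beyond the critical exponent, no iterative scheme can dispense with that assumption over the class $\mathcal P_n$.

## 4. Discussion

The boundary is sharp in its exponents, but we have not determined the logarithmic factors or the behavior on the boundary. The tuning uses $\kappa$ and $\gamma$, and its powers of $\log n$ are chosen for the proof and not for practice.

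The lower bound concerns a least favorable function $f$. Remark 1 shows that particular functions can be easier. In the construction, some covariates lie on a grid of mesh $o(\nu/n)$, which (C2) permits. We do not know whether the same bound holds when all marginal densities are bounded above and below. For $a<1$, Theorem 1 remains valid, but we have not shown that it is sharp.

## Appendix

Throughout, $n$ is large, and $C$ denotes constants that depend only on the fixed parameters. For a function, $\|\cdot\|$ is the population $L_2$ norm. For vectors and matrices it is the Euclidean or operator norm. We use two published inequalities.

**Fact 1** (Srebro, Sridharan, and Tewari (2010), Theorem 1, for squared loss). Let $\mathcal G$ be a class of functions bounded by $H$, and let

$$\mathcal R_k=\sup_{x_1,\dots,x_k}\mathrm E\sup_{g\in\mathcal G}\Big|\frac1k\sum_{i=1}^k\sigma_ig(x_i)\Big|,$$

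with independent random signs $\sigma_i$. For an i.i.d. sample of size $k$, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy

$$\|g\|\le C_0\Big\{\|g\|_k+\mathcal R_k(\log k)^{3/2}+H\sqrt{\log(1/\delta)/k}\Big\}.$$

Here $\|g\|_k$ is the empirical norm and $C_0$ is an absolute constant.

**Fact 2** (Tropp (2012), Theorem 1.1). If an $M\times N$ matrix $\Phi$ has independent rows, each with second moment matrix $I$ and squared length at most $N$, then $P(\|\Phi\|^2\ge2M)\le N(e/4)^{M/N}$.

### A.1. Two lemmas

Assume (C1)–(C5) and (2.3). Let $\Pi_j$ be the orthogonal projection onto $\mathcal V$ under the law of $X_j$.

**Lemma 1.** *For $v\in\mathcal V$, $\|v\|_\infty^2\le Cm\,\mathrm Ev^2(X_j)$. Moreover, $\|\psi_{ju}-\Pi_j\psi_{ju}\|_\infty\le Cm^{-a}$.*

*Proof.* Let $I$ be one of the $m$ cells. By Markov's inequality for polynomials, $|v|\ge\frac12\sup_I|v|$ on a subinterval of $I$ of length at least $1/(Cm)\ge\nu/n$. By (C2), $\sup_Iv^2\le Cm\,\mathrm E(v^21_I)$, which proves the first claim.

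The projection acts separately on each cell, and each cell has probability at most $K/m$. Hence $\sup_I|\Pi_jg|^2\le Cm\,\mathrm E(g^21_I)\le C\|g\|_\infty^2$. Apply this to the difference between $\psi_{ju}$ and its cellwise Taylor polynomial, or to $\psi_{ju}$ itself if $a=0$. ∎

Each fold is independent of the working set used with it. We may therefore fix $A$, with $|A|\le TD\le C\nu L^2$. Put $(\pi_j,\Lambda_j)=(m^{-a},L)$ for $j\in A$, and $(\pi_j,\Lambda_j)=(1,\log(pn))$ otherwise. The two parts of (2.3) give, for $j\in A$ and $j\notin A$ respectively,

$$\pi_j\sqrt{\Lambda_j/n_1}\le C\lambda_jL^{-2}.\tag{A.1}$$

**Lemma 2.** *With probability at least $1-2n^{-2}$, for all representations* (2.1), *all $B$ with $|B|\le K\nu$, and all $j$,*

$$\Big(\sum_{l\in B}\mathrm{var}\,h_l\Big)^{1/2}+\mathrm P_n|h_j-\mathrm Eh_j|\le C\|h\|_n+CL^{-1/2}\mathrm{pen}_A(c).$$

*Proof.* Write $\mathrm{pen}=\mathrm{pen}_A(c)$. We first prove a population inequality. Let $B'=A\cup B$, $k=\lfloor n^{2\kappa}L^3/2\rfloor$, and $c_*=\sum_{j\notin B'}\|c_j\|_1\le\mathrm{pen}/\lambda$.

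If $c_*>0$, then $\sum_{j\notin B'}h_j$ is the mean of the random function that equals $\mathrm{sign}(c_{ju})c_*\psi_{ju}$ with probability $|c_{ju}|/c_*$, for $j\notin B'$. Replace this sum in $h$ by the average of $k$ independent copies. The resulting function involves at most $|B'|+k\le n^{2\kappa}L^3$ covariates and has the same components on $B'$. Its variance, averaged over the copies, is at most $\mathrm{var}\,h+K^2c_*^2/k$. Since $\lambda^2k\asymp L$, (C3) gives

$$(\mathrm Eh)^2+\sum_{j\in A\cup B}\mathrm{var}\,h_j\le K\|h\|^2+CL^{-1}\mathrm{pen}^2.\tag{A.2}$$

If $c_*=0$, this follows directly from (C3).

Next let $r_{ju}=\psi_{ju}-\Pi_j\psi_{ju}$ for $j\in A$, and $r_{ju}=\psi_{ju}-\mathrm E\psi_{ju}$ otherwise. Then $\|r_{ju}\|_\infty\le C\pi_j$, and

$$h=\mathrm Eh+\sum_{j\in A}(\Pi_jh_j-\mathrm Eh_j)+\sum_{j,u}c_{ju}r_{ju}=\theta^T\varphi+\sum_{j,u}c_{ju}r_{ju}.$$

Here $\varphi$ lists the constant $1$ and, for each $j\in A$, an orthonormal basis of the centered functions in $\mathcal V$ under the law of $X_j$. We have

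$$\|\theta\|^2\le\sigma^2:=(\mathrm Eh)^2+\sum_{j\in A}\mathrm{var}\,h_j,$$

and Lemma 1 gives $\sup_x\|\varphi(x)\|^2\le1+Cm|A|\le Cn_1L^{-4}$.

Let $\mathcal G$ consist of all $\theta^T\varphi+\sum c_{ju}r_{ju}$ with $\|\theta\|+\mathrm{pen}_A(c)\le1$. Apply Cauchy–Schwarz to the first term, and the maximal inequality for finite classes separately to $j\in A$ and $j\notin A$. With (A.1), this gives $\mathcal R_{n_1}\le CL^{-2}$ and $\sup_{\mathcal G}\|g\|_\infty\le C\sqrt{n_1}L^{-2}$. Thus, with probability at least $1-2n^{-2}$, all $g\in\mathcal G$ satisfy

$$\|g\|\le C\|g\|_n+CL^{-1/2},\qquad\mathrm P_n|g|\le\mathrm E|g|+CL^{-1/2}.$$

The first bound is Fact 1. The second follows from symmetrization, contraction, and the bounded differences inequality.

Both $h$ and $h_j-\mathrm Eh_j$ belong to $(\sigma+\mathrm{pen})\mathcal G$. Therefore

$$\|h\|\le C\|h\|_n+CL^{-1/2}(\sigma+\mathrm{pen}),$$
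$$\mathrm P_n|h_j-\mathrm Eh_j|\le(\mathrm{var}\,h_j)^{1/2}+CL^{-1/2}(\sigma+\mathrm{pen}).$$

In the first inequality, bound $\sigma$ by (A.2) and absorb the term $CL^{-1/2}\|h\|$ on the left. This gives $\|h\|\le C\|h\|_n+CL^{-1/2}\mathrm{pen}$. The lemma follows by using (A.2) again, with $B$ and with $\{j\}$. ∎

### A.2. Proof of Theorem 1

Let $u(j)$ index a net point nearest to $\alpha_j$. Define $c^0$ by $c^0_{ju(j)}=\beta_j$, with all other entries zero, and write $\Psi c=\sum c_{ju}\psi_{ju}$. Then $Y=\beta_0+\Psi c^0+\tilde\epsilon$. Since $\sum_{j\ge1}|\beta_j|\le K\sqrt\nu$, we have $|\tilde\epsilon-\epsilon|\le Cn^{-1/2}$.

By (C4), $\max_i|\epsilon_i|\le4KL$ except on an event of probability at most $2n^{-3}$. Truncation at this level changes the conditional means by $O(Ln^{-4})$. Let $w$ be any vector determined by the covariates of the fold, and let $x\ge1$. By Hoeffding's inequality,

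$$|\langle w,\tilde\epsilon\rangle_n|\le CL\|w\|_n\sqrt{x/n_1},\tag{A.3}$$

outside that common event and a further event of probability at most $2e^{-x}$.

*Step 1: the missing signal contracts.* Let $\ell(A)=\sum_{j\in\mathcal M_*\setminus A}|\beta_j|$, and let $A'$ be the updated working set. We show that, with probability at least $1-Cn^{-2}$,

$$\ell(A')\le\frac CL\{1+\ell(A)\}.\tag{A.4}$$

Let $Q$ project $R^{n_1}$ onto the orthogonal complement of the sample values of the unpenalized functions. Then $\hat c$ minimizes $\|Q(Y-\Psi c)\|_n^2+\mathrm{pen}_A(c)$. By Lemma 1, $\|Q\psi_{ju}\|_n\le C\pi_j$. Use (A.3) with $x=C\Lambda_j$, together with (A.1) and a union bound. With probability at least $1-Cn^{-2}$,

$$|\langle Q\psi_{ju},\tilde\epsilon\rangle_n|\le\lambda_j/4\quad\text{for all }(j,u).$$

Put $z=\hat c-c^0$. Comparing the criterion at $\hat c$ and $c^0$ gives

$$\|Q\Psi z\|_n^2+\mathrm{pen}_A(\hat c)\le\mathrm{pen}_A(c^0)+\tfrac12\mathrm{pen}_A(z).$$

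By the triangle inequality,

$$\|Q\Psi z\|_n^2+\tfrac12\mathrm{pen}_A(z)\le2\,\mathrm{pen}_A(c^0)\le2\lambda\{K+\ell(A)\}.\tag{A.5}$$

The right side is $O(1/L)$, because $\ell(A)\le K\sqrt\nu\le K/\rho$. In particular, $\mathrm{pen}_A(z)^2\le\mathrm{pen}_A(z)$.

The vector $Q\Psi z$ consists of the sample values of a function (2.1) with coefficients $z$. For $j\notin A$, its components are $h_j=\sum_uz_{ju}\psi_{ju}$. Lemma 2 and (A.5) yield

$$\sum_{j\in\mathcal M_*\setminus A}\mathrm{var}\,h_j\le C\lambda\{1+\ell(A)\},\qquad\sum_{j\notin A}\|\hat c_j\|_1\le C\{1+\ell(A)\}.$$

Let $j\in\mathcal M_*\setminus A'$. It was not among the $D$ largest, so $\|\hat c_j\|_1\le C\{1+\ell(A)\}/D$. By (C1),

$$K^{-1/2}|\beta_j|\le(\mathrm{var}\,h_j)^{1/2}+K\|\hat c_j\|_1.$$

Hence either $|\beta_j|\le C\|\hat c_j\|_1$, or $|\beta_j|\le\beta_j^2/\rho\le C\,\mathrm{var}(h_j)/\rho$. Summing over $j$ gives $\ell(A')\le C(\nu/D+\lambda/\rho)\{1+\ell(A)\}$, which is (A.4).

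After $T$ rounds, the working set satisfies $\ell(A)\le(C/L)^TK\sqrt\nu+2C/L\le1$.

*Step 2: the weights exist.* On the last fold, Lemma 2 gives, for all $(j,u)$ and all representations,

$$|\mathrm{cov}_n(\psi_{ju},h_j)|\le2K\,\mathrm P_n|h_j-\mathrm Eh_j|\le C\|h\|_n+\mathrm{pen}_A(c).$$

Thus $\mathrm{cov}_n(\psi_{ju},h_j)$ is a linear functional of the pair formed by the sample values of $h$ and by $c$, and it is dominated by the norm on the right. By the Hahn–Banach theorem, it equals $\langle w,h\rangle_n+\phi(c)$, with $\|w\|_n\le C$ and $|\phi(c)|\le\mathrm{pen}_A(c)$. So (2.2) is feasible, and $\|w_{ju}\|_n\le C$.

*Step 3: thresholding.* Apply (2.2) to $h=\beta_0+\Psi c^0$, whose penalty is now at most $(K+1)\lambda$. Apply (A.3) to every $w_{ju}$, with $x=C\log(pn)$. With probability at least $1-Cn^{-2}$,

$$\max_{j,u}\big|\langle w_{ju},Y\rangle_n-\beta_j\,\mathrm{cov}_n(\psi_{ju},\psi_{ju(j)})\big|\le C\rho/L.$$

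No unimportant covariate reaches the threshold. By Hoeffding's inequality, the empirical variances of the $\psi_{ju(j)}$, $j\in\mathcal M_*$, all exceed $1/(2K)$ with probability at least $1-n^{-2}$. Each important covariate then has a statistic of at least $\rho/(2K)-C\rho/L>\rho/\sqrt L$. The total failure probability is at most $C(T+1)n^{-2}\le1/n$. ∎

### A.3. Proof of Theorem 2

We begin with part (i). The covariates will be drawn from a random finite population, most of which the sample does not see. The nonlinear parameters are chosen so that, averaged over the unseen part, they cancel the effect of one covariate on the sample. Notation local to Sections 2.1, A.1, and A.2 is reused.

*Step 1: the function.* Choose $a'>a$ and $\eta\in(0,1)$ with $(1-\gamma+\eta)(a'+1/2)<\kappa$. For $q\ge3$, let $r_q=1/(8q^2)$, and choose disjoint intervals $[z_q-2r_q,z_q+2r_q]\subset[0,1]$. Let $\chi:R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $(-2,2)$. Define

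$$f(x,\alpha)=x+c_0\sum_{q\ge3}2^{-qa'}\chi\Big(\frac{\alpha-z_q}{r_q}\Big)\sin\Big(2\pi2^qx\,\frac{\alpha-z_q}{r_q}\Big).$$

The $q$th term has $C^a([0,1]^2)$ norm $O(2^{-q(a'-a)}q^{2a})$. We can therefore choose $c_0\in(0,1]$ so that $f(x,\alpha)-x$ has norm at most one. Also, $|f(x,\alpha)-x|\le1/8$.

Now fix $q$ so that $m=2^q\in[n^{1-\gamma+\eta},2n^{1-\gamma+\eta})$, and put

$$R=\lceil1/\eta\rceil,\quad s=\lfloor\nu/R\rfloor,\quad N=sm\asymp n^{1+\eta},\quad M=\lceil NL^4\rceil,\quad m_0=\lceil\rho\sqrt nL\rceil.$$

Then $\delta:=\rho m^{a'+1/2}$ tends to zero at a polynomial rate. Since $\nu\rho^2\le1$, we also have $n\rho^2\le N\rho^2\le m$.

On the grid $\Gamma=\{i/(2m+1):1\le i\le2m\}$, let $e_l(x)=\omega\sin(2\pi lx)$ for $1\le l\le m$, where $\omega^2=4m/(2m+1)$. By discrete Fourier orthogonality, these functions are centered and orthonormal under the uniform law on $\Gamma$, and $\sum_le_l(x)^2=m$ for every $x\in\Gamma$. With $\tau=c_0\nu^{-1/2}m^{-a'}/\omega$,

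$$f(x,z_q)=x,\qquad\nu^{-1/2}f(x,z_q\pm r_ql/m)=\nu^{-1/2}x\pm\tau e_l(x).\tag{A.6}$$

Note that $N\tau^2\asymp m^{1-2a'}$.

*Step 2: the design.* Set aside $R$ *layers* of $s$ covariates each, and

$$p_0=\min\{p-Rs,\lfloor\exp(n^{1/2-\kappa})\rfloor\}$$

further covariates, called *candidates*. Let $Z$ be an array of independent entries, with $M$ rows and one column for each of these covariates. Layer entries are uniform on $\Gamma$. Candidate entries are uniform on $\{0,1/m_0,\dots,1-1/m_0\}$.

Given $Z$, generate $X$ by drawing a row uniformly and adding an independent $U[0,1/m_0]$ variable to each candidate. Any remaining covariates are independent $U[0,1]$. Call this law $P_Z$.

By Chernoff's bound and a union bound, with probability tending to one, every value in every column occurs with $1+o(1)$ times its expected frequency, uniformly. Since $1/m=o(\nu/n)$, (C2) holds. Also $\mathrm{var}\,X_j\to1/12$, which together with $|f-x|\le1/8$ gives the variance bound in (C1).

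To check (C3), let $k=n^{2\kappa}L^3$, and let $P_0$ be the product law from which the rows were drawn. Let $\mathcal G$ be the class of additive functions of a row, with intercept, that have $P_0$-norm at most one and involve at most $k$ candidates. An orthonormal basis of the centered functions of a column has pointwise squared length less than the number of values in that column. So functions in $\mathcal G$ are bounded by $(1+2RN+km_0)^{1/2}\le C\sqrt N$.

For a candidate column, the length of the Rademacher average of this basis has mean at most $\sqrt{m_0/M}$ and bounded differences $2\sqrt{m_0}/M$. Taking the maximum over candidates gives

$$\mathcal R_M\le C\sqrt{(N+km_0\log p_0)/M}\le CL^{-2},$$

since $km_0\log p_0\le2nL^4\le N$. By Fact 1 and homogeneity, with probability tending to one, $\|g\|_{P_0}\le2C_0\|g\|_M$ for all $g\in\mathcal G$ and their multiples. Apply this after subtracting the mean of $g$ over the $M$ rows. We obtain

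$$\sum_j\mathrm{var}_{P_Z}\,g_j\le2\sum_j\mathrm{var}_{P_0}\,g_j=2\,\mathrm{var}_{P_0}\,g\le8C_0^2\,\mathrm{var}_{P_Z}\,g.$$

For general $h_j(X_j)$, let $g_j$ be its conditional mean given the row. The remainders are conditionally independent, so they contribute the same amount to $\sum\mathrm{var}\,h_j$ and to $\mathrm{var}\sum h_j$. This proves (C3).

*Step 3: the parameters.* Choose a candidate $J$ uniformly, independently of $Z$. Let $\Phi_t$ be the $M\times N$ matrix with entries $e_l(Z_{ij})$, for $j$ in layer $t$ and $l\le m$. Its rows $\phi_{ti}$ are independent and centered, with covariance $I$ and squared length $N$. Let $V_0\in R^M$ be column $J$ of $Z$, and define

$$b_t=N^{-1}\Phi_t^TV_{t-1},\qquad V_t=V_{t-1}-\Phi_tb_t,\qquad t=1,\dots,R.$$

The vector $V_{t-1}$ is independent of layer $t$. With probability tending to one, for all $t$,

$$\|\Phi_t\|^2\le2M,\qquad\|V_t\|\le L^C\sqrt N,\qquad\|b_t\|_\infty\le L^C/\sqrt N.\tag{A.7}$$

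The first bound is Fact 2, and the second follows from it by induction. The third is Hoeffding's inequality, applied conditionally on $V_{t-1}$.

Set $\beta_J=\rho$ and $\alpha_J=z_q$. Set $\beta_j=\nu^{-1/2}$ for all layer covariates, and set all other coefficients to zero. Then (C5) holds.

Given $(Z,J)$, choose the nonlinear parameters of the layer covariates independently. For $j$ in layer $t$, take

$$\alpha_j=z_q-\mathrm{sign}(b_{t,jl})\,r_ql/m\quad\text{with probability }\rho|b_{t,jl}|/\tau,\qquad l=1,\dots,m,$$

and take $\alpha_j=z_q$ otherwise. Under (A.7), the displayed probabilities sum to at most $L^C\delta<1$. If (A.7) fails, take all $\alpha_j=z_q$. With standard normal errors, this defines a prior that gives $\mathcal P_n$ probability $1-o(1)$.

By (A.6), component $j$ equals $\nu^{-1/2}x+\sum_l\theta_{jl}e_l(x)$ for a random $\theta_j\in R^m$. Under (A.7), its conditional mean is $-\rho b_{t,j}$. The vectors $\zeta_j=\theta_j+\rho b_{t,j}$ are thus conditionally independent and centered, with

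$$\|\zeta_j\|\le2\tau,\qquad\mathrm{cov}(\zeta_j)\preceq\mathrm{diag}(\tau\rho|b_{t,jl}|:l\le m).\tag{A.8}$$

*Step 4: removing the randomization.* Let $\mathcal D$ consist of the $n$ sampled row labels, the contents of those rows, and all the additional uniform variables. It determines the observed covariates and is independent of $J$.

Let $S$ be the set of distinct sampled labels, and let $W$ be the $n\times|S|$ zero-one matrix assigning each observation to its row. The largest multiplicity of a label is $\|W\|^2$. It exceeds $L$ with probability at most $M(n/M)^L\to0$. Write $F_t$ and $V_t^S$ for the restrictions of $\Phi_t$ and $V_t$ to the rows in $S$, and put $G=W(F_1,\dots,F_R)$.

Subtract from the response the known term $\nu^{-1/2}\sum X_j$, summed over the layer covariates. What remains is

$$\tilde Y=\rho WV_R^S+\rho u_J+G\zeta+\epsilon,$$

where $u_J$ holds the uniform variables added to candidate $J$.

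For $U$ independent of $\epsilon\sim N(0,I)$, with an independent copy $U'$, we have the standard identity

$$1+\chi^2(U+\epsilon,\epsilon)=\mathrm E\exp(U^TU').\tag{A.9}$$

Condition on $(Z,J,\mathcal D)$, and suppose that (A.7) holds and $\|W\|^2\le L$. Then $\|G\|^2\le L^CN$. We can write $\epsilon=Gg+\epsilon'$, with $g\sim N(0,\|G\|^{-2}I)$ and $\epsilon'$ an independent Gaussian vector. Hence the total variation distance between $G\zeta+\epsilon$ and $\epsilon$ is at most that between $\zeta+g$ and $g$.

By (A.8), $\|G\|^2|\zeta_j^T\zeta_j'|\le L^Cm^{1-2a'}\le1$. Use (A.9), independence over $j$, and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. They give

$$\log\{1+\chi^2(\zeta+g,g)\}\le\|G\|^4\sum_j\|\mathrm{cov}(\zeta_j)\|_F^2\le L^CN^2\tau^2\rho^2\le L^Cm^{2-2a'}\to0,$$

where $\|\cdot\|_F$ is the Frobenius norm and we used $a'>1$. In addition, $\|\rho u_J\|\le\rho\sqrt n/m_0\le1/L$. Therefore $(J,\mathcal D,\tilde Y)$ is within $o(1)$ in total variation of $(J,\mathcal D,\rho WV_R^S+\epsilon)$.

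*Step 5: removing the unseen rows.* Put $\Delta_t=I-F_tF_t^T/N$, and define

$$Y^{(t)}=\rho W\Delta_R\cdots\Delta_{t+1}V_t^S+\epsilon,\qquad0\le t\le R,$$

where an empty product is the identity. By the definition of $V_t$,

$$V_t^S=\Delta_tV_{t-1}^S-N^{-1}F_t\sum_{i\notin S}\phi_{ti}V_{t-1,i}.$$

So $Y^{(t)}=Y^{(t-1)}+U$, with

$$U=-\rho N^{-1}W\Delta_R\cdots\Delta_{t+1}F_t\sum_{i\notin S}\phi_{ti}V_{t-1,i}.$$

Condition on $J$, on $\mathcal D$, and on all of $Z$ except the unsampled rows of layer $t$. Those entries remain independent and uniform, and the mean of $Y^{(t-1)}$ is fixed. The event

$$\Big\{\|W\|^2\le L,\ \ \max_{t'}\|F_{t'}\|^2\le2M,\ \ \|V_{t-1}\|\le L^C\sqrt N\Big\}$$

is determined by the conditioning and has probability tending to one.

Each $\phi_{ti}$ consists of independent centered blocks of length $\sqrt m$. By Hoeffding's lemma, $\mathrm E\exp(y^T\phi_{ti})\le\exp(m\|y\|^2/2)$ for $i\notin S$. On the displayed event, it follows that

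$$\mathrm E\exp(y^TU)\le\exp(\sigma^2\|y\|^2/2)\quad\text{for all }y\in R^n,\qquad\sigma^2=L^C\rho^2m.$$

With an independent $g\sim N(0,I_n)$, we then have

$$\mathrm Ee^{U^TU'}\le\mathrm Ee^{\sigma^2\|U'\|^2/2}=\mathrm Ee^{\sigma g^TU'}\le\mathrm Ee^{\sigma^4\|g\|^2/2}=(1-\sigma^4)^{-n/2}.$$

Since $n\rho^2\le m$ and $a'>1$, we have $n\sigma^4\le L^C\rho^2m^3\le L^C\delta^2\to0$. By (A.9), the laws of $(J,\mathcal D,Y^{(t)})$ and $(J,\mathcal D,Y^{(t-1)})$ differ by $o(1)$. As $R$ is fixed, we may replace $Y^{(R)}$ by $Y^{(0)}$.

*Step 6: conclusion.* Given the labels, $\Delta_t$ has zero diagonal. The off-diagonal entries in any one row are centered and uncorrelated, with variance $1/N$. Thus $\mathrm E\|\Delta_tv\|^2\le(n/N)\|v\|^2$ for fixed $v$. The layers are independent and $R\eta\ge1$, so

$$\mathrm E\|\Delta_R\cdots\Delta_1V_0^S\|^2\le n(n/N)^R\le C.$$

It follows that $\|Y^{(0)}-\epsilon\|=O_P(\rho\sqrt L)=o_P(1)$, and this shift is independent of $\epsilon$. Altogether, $(J,\mathcal D,\tilde Y)$ is within $o(1)$ in total variation of $(J,\mathcal D,\epsilon)$.

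Under the latter law, $J$ is uniform and independent of the data. Since $J\in\mathcal M_*$, every rule succeeds with prior probability at most $d_n/p_0+o(1)$. The prior gives $\mathcal P_n$ probability $1-o(1)$, and $p_0\sim\min\{p,\exp(n^{1/2-\kappa})\}$. This proves (i).

For (ii), take independent uniform covariates. Let $P_j$ be the law of the sample when $Y=\rho(X_j-1/2)+\epsilon$, and let $P_\emptyset$ be its law when $Y=\epsilon$. Then

$$\mathrm E_\emptyset(dP_j/dP_\emptyset)^2\le e^{n\rho^2/4}\le p^{1/4}.$$

The events $E_j=\{j\in\tilde{\mathcal M},\ |\tilde{\mathcal M}|\le d_n\}$ satisfy $\sum_jP_\emptyset(E_j)\le d_n$. By Cauchy–Schwarz, $p^{-1}\sum_jP_j(E_j)\le(p^{1/4}d_n/p)^{1/2}$. ∎

## References

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* **106**, 544-557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

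Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* **38**, 3567-3604.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* **49**, 1514-1536.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869-2909.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175-1194.

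Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exp. V. École Polytechnique, Palaiseau.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24**, 481-537.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *Adv. Neural Inf. Process. Syst.* **23**. Extended version: arXiv:1009.3896.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683-3710.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wu, S., Xue, H., Wu, Y. and Wu, H. (2014). Variable selection for sparse high-dimensional nonlinear regression models by combining nonnegative garrote and sure independence screening. *Statist. Sinica* **24**, 1365-1387.

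Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* **19**, 2277-2293.

Zhong, W., Duan, S. and Zhu, L. (2020). Forward additive regression for ultrahigh-dimensional nonparametric additive models. *Statist. Sinica* **30**, 175-192.
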